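# A Sharp Trust-Region Threshold for Learning Forward Kernels in Diffusion-Augmented MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-augmented Markov decision processes (DA-MDPs) train a diffusion policy one denoising transition at a time against a frozen critic. With a fixed forward process, minimizing the local loss always improves the return. We ask how strong a trust region must be for this to remain true when the forward kernels are also learned. Let $a$ and $b$ be the KL penalty weights on the reverse and forward kernels, measured in units of the entropy temperature. The threshold is
$$(1+2a)(1+2b)=9.$$
Above this curve, and with a likelihood-ratio bound depending only on $(a,b)$, every exact update improves the value at every state. This holds for every diffusion depth, discount factor, dimension and reward scale. Below the curve, an optimal policy can be unstable however tight the ratio bound, and a Gaussian example has return tending to $-\infty$. Without a forward penalty, the critical reverse weight is four times the temperature. In that case we also prove that the ratio bound cannot be omitted, and that with it local policy iteration converges geometrically to the optimum of the original maximum-entropy problem.

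## 1 Introduction

Maximum-entropy reinforcement learning (ME-RL) rests on soft policy improvement: minimizing the actor loss against the current critic cannot lower the value (Haarnoja et al., 2018). Sanokowski, Patil and Khadiv (2025) bring diffusion policies into this framework through DA-MDPs. Each denoising step becomes a decision, rewarded by the log ratio of a forward and a reverse kernel. Their algorithms train both kernels on the same local loss.

Learning the forward kernel, however, changes the reward that the critic has just evaluated. The forward kernel is also fitted on noisy actions from the old policy and then used on those of the new one. Soft policy improvement therefore no longer applies. Sanokowski et al. bound the resulting error with a coefficient of order $K^2/(1-\gamma)^2$, for depth $K$ and discount $\gamma$, and suggest a dedicated forward trust region as future work. Their bound leaves open whether the update can really fail, and how much regularization it needs.

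We show that it can fail, and that the amount needed is a universal constant.

**Contributions.**

- We prove monotone improvement whenever $(1+2a)(1+2b)>9$ (Theorem 3.1). For example, $a=4.4$ and reverse likelihood ratios in $[0.8,1.2]$ suffice, with no forward trust region.
- We compute the linearized update at an optimum for any smooth parameterization (Theorem 3.2) and show that the constant $9$ is optimal (Theorem 3.3).
- We show that no reverse penalty guarantees improvement on its own (Proposition 3.4).
- We prove global geometric convergence when the forward kernels are unrestricted (Theorem 3.5).

## 2 Setup and Background

We recall the DA-MDP objective and then specify the update.

### 2.1 Diffusion-Augmented Values

The state space $\mathcal S$ and latent space $\mathcal X$ are standard Borel. Densities on $\mathcal X$ are taken with respect to a probability measure $dx$, such as the uniform measure on a finite set or a box. The reward $R$ is bounded, $P$ is the transition kernel, and $\gamma\in[0,1)$. We divide rewards by the temperature, so that the temperature is $1$.

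At state $s$, the policy draws $x^K$ from a fixed prior $\mu$, draws $x^{k-1}\sim q_k(\cdot\mid x^k,s)$ for $k=K,\dots,1$, and executes $x^0$. The forward kernels are $\pi_k(x^k\mid x^{k-1},s)$. We call $\theta=(q,\pi)$ a *pair*. Except in one Gaussian example, all log densities are measurable and bounded. We usually suppress $s$, write $\rho_k$ for the density of $x^k$ under $q$, and abbreviate $(x,y)=(x^{k-1},x^k)$.

For bounded $v$, let $Q_v=R+\gamma Pv$ and
$$T_\theta v=\mathbb E_q\Big[Q_v(x^0)-\log\mu(x^K)-\sum_{k=1}^K\log\frac{q_k(x^{k-1}\mid x^k)}{\pi_k(x^k\mid x^{k-1})}\Big].$$
The fixed point $v^\theta$ is the DA-MDP return up to an additive constant. The optimal ME-RL value $v^*$ is the fixed point of $T^*v=\log\int e^{Q_v}dx$. With $p_v\propto e^{Q_v}$, the KL chain rule gives
$$T^*v-T_\theta v=\mathrm{KL}\Big(q(x^{0:K})\,\Big\|\,p_v(x^0)\prod_k\pi_k\Big)=\mathrm{KL}(\rho_0\|p_v)+\Delta(\theta).\tag{1}$$
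Here the *diffusion gap*
$$\Delta(\theta)=\sum_{k=1}^K\mathbb E_q\log\frac{\rho_k(y)q_k(x\mid y)}{\rho_{k-1}(x)\pi_k(y\mid x)}\tag{2}$$
is a sum of nonnegative terms. Hence $v^\theta\le v^*$. We call a pair *optimal* if equality holds at every state.

### 2.2 The Local Update

The critics of $\theta$ are
$$V_0=Q_{v^\theta},\qquad V_k(y)=\mathbb E_{x\sim q_k(\cdot\mid y)}\Big[V_{k-1}(x)-\log\frac{q_k(x\mid y)}{\pi_k(y\mid x)}\Big].$$
For weights $a,b\ge0$, an *update* is a pair $\theta'=(q',\pi')$ that minimizes, for each $(s,k)$,
$$\begin{aligned}L_{s,k}={}&\mathbb E_{y\sim\rho_k,\;x\sim q_k'(\cdot\mid y)}\Big[\log\frac{q_k'(x\mid y)}{\pi_k'(y\mid x)}-V_{k-1}(x)\Big]\\&+a\,\mathbb E_{\rho_k}\mathrm{KL}(q_k'\|q_k)+b\,\mathbb E_{\rho_{k-1}}\mathrm{KL}(\pi_k\|\pi_k').\end{aligned}\tag{3}$$
The first line is the actor loss of Sanokowski et al. The update is *$\epsilon$-clipped* if the minimization is subject to
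$$|q_k'/q_k-1|\le\epsilon,\qquad|\pi_k'/\pi_k-1|\le\epsilon.\tag{4}$$
This is a hard version of PPO's ratio clipping (Schulman et al., 2017). Primes denote quantities of $\theta'$.

## 3 The Trust-Region Threshold

We first give the improvement guarantee, then its converses, and finally its consequence for convergence.

### 3.1 Monotone Improvement

**Theorem 3.1 (Improvement above the threshold).** *Let $0<\epsilon\le1/5$ and*
$$\kappa=\frac1{1+2b(1-\epsilon)^{2+4b}},\qquad m=a+\tfrac12(1-\kappa)(1-\epsilon)-\kappa(4+2\epsilon).$$
*If $m\ge0$, every $\epsilon$-clipped update satisfies, at every state,*
$$v^{\theta'}-v^\theta\ \ge\ m\,\mathrm{KL}\big(q'(x^{0:K})\,\|\,q(x^{0:K})\big)+3\kappa\,\mathrm{KL}(\rho_0'\|\rho_0).$$
*The same bound holds if (3) uses larger reverse weights $a_k\ge a$. If $b=0$, the constraint on $\pi'$ may be dropped.*

As $\epsilon\to0$, we have $2m\to1+2a-9/(1+2b)$. Thus $(1+2a)(1+2b)>9$ gives $m>0$ for an $\epsilon$ depending only on $(a,b)$. For $b=0$, the condition $m\ge0$ reads $a\ge4+2\epsilon$.

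An individual denoising step can lose value, because its forward kernel was fitted to an outdated marginal. The proof, in App. A.1, charges this loss to the decay of $\mathrm{KL}(\rho_k'\|\rho_k)$ along the chain. The charges telescope, so no factor of $K$ appears.

### 3.2 Stability and Sharpness

Let $\mathcal S$ and $\mathcal X$ be finite, and let $\theta$ smoothly parameterize positive kernels. Parameters may be shared across states, steps and the two directions. Fix an initial distribution of full support, with expected value $J(\theta)$ and occupancy $d_\theta(s)=\sum_t\gamma^t\Pr(s_t=s)$. Put $\mathcal L(\theta';\theta)=\sum_sd_\theta(s)\sum_kL_{s,k}$.

At an optimal pair $\theta^*$, let $u_k$ and $w_k$ be the derivatives of $\log q_k$ and $\log\pi_k$ in a parameter direction $\zeta$. With $\|f\|^2=\sum_sd_{\theta^*}(s)\mathbb E_q[f^2\mid s]$, define the quadratic forms
$$H(\zeta)=\Big\|\sum_k(u_k-w_k)\Big\|^2,\qquad M(\zeta)=\sum_k\big(\|u_k-w_k\|^2+a\|u_k\|^2+b\|w_k\|^2\big).$$
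We identify these forms with their matrices.

**Theorem 3.2 (Linearized update).** *If $M$ is positive definite, local minimization of $\mathcal L(\cdot\,;\theta)$ defines a smooth map $\Phi$ near $\theta^*$, with $D\Phi(\theta^*)=I-M^{-1}H$. Moreover:*

1. *If $a+b>0$, its eigenvalues lie in $[1-\Lambda,1]$, where $\Lambda=\frac{4+a+b}{a+b+ab}$. We have $\Lambda<2$ exactly when $(1+2a)(1+2b)>9$.*
2. *For tabular kernels and $a+b>0$, $M$ is positive definite. For each $\epsilon\in(0,1)$, the $\epsilon$-clipped update equals $\Phi$ near $\theta^*$.*
3. *For tabular kernels, suppose $x^k$ and $x^{k+1}$ are dependent at some state, for some $1\le k\le K-2$. Then $D\Phi(\theta^*)$ has an eigenvalue below $-1$ for all sufficiently small $a+b>0$.*

The return responds to the square of the sum of the residuals $u_k-w_k$, whereas the local loss sees only the sum of their squares. By part 3, this discrepancy destabilizes every optimum with dependent consecutive interior latents when the penalties are weak. App. A.2 gives the proof.

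**Theorem 3.3 (Failure below the threshold).** *Suppose $(1+2a)(1+2b)<9$ and $K$ is large enough that $\sqrt{(1+2a)(1+2b)}<3-4/\sqrt K$.*

1. *If $a+b>0$, there is a one-state problem with $|\mathcal X|=2$ and a linearly unstable optimal pair. For every $\epsilon\in(0,1)$, there are pairs arbitrarily close to it whose $\epsilon$-clipped update strictly lowers the return.*
2. *There is a one-state problem with quadratic reward, and a two-parameter family of Gaussian kernels containing an optimal pair, on which repeated minimization of $\mathcal L$ sends the return to $-\infty$ from almost every initialization.*

Sec. 5 constructs both examples. Thus clipping cannot replace the penalty. A reverse penalty cannot replace clipping either, as App. A.4 shows.

**Proposition 3.4 (Failure without clipping).** *For $b=0$ and every $a>0$, there are one-state problems with $|\mathcal X|=2$ and $R=0$ on which one unclipped update lowers the return by an arbitrarily large amount.*

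### 3.3 Global Convergence

Take $b=0$, $0<\epsilon\le1/5$ and $a>4+2\epsilon$. Write $\operatorname{osc}f=\sup f-\inf f$. In each round, minimize (3) without constraints, using the reverse weights
$$a_k=\max\Big\{a,\ \sup_s\frac{\operatorname{osc}(V_{k-1}-\log\rho_{k-1})}{\log(1+\epsilon)}\Big\}.\tag{5}$$
These weights enforce the reverse ratio bound automatically, and they equal $a$ near an optimal pair.

**Theorem 3.5 (Geometric convergence).** *From any initial pair, the values $v_n$ are nondecreasing and*
$$\|v^*-v_n\|_\infty\le\big(1-\eta(1-\gamma)\big)^n\|v^*-v_0\|_\infty.$$
*At every state, the right-hand side also bounds $\mathrm{KL}(\rho_0^{(n)}\|p_{v^*})+\Delta(\theta_n)$. The constant $\eta>0$ depends only on $a$, $\epsilon$,*
$$L_0=\sup|\log q_1^{(0)}|,\qquad\text{and}\qquad\Omega=\operatorname{osc}R+\sup v^*-\inf v_0.$$

The executed policy therefore converges to the ME-RL optimum, and the diffusion gap closes. Depth affects the rate only through the initialization. App. A.3 gives the proof.

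## 4 Related Work

The closest result is the return-improvement bound of Sanokowski et al. (2025), which extends TRPO (Schulman et al., 2015). It applies to arbitrary candidate pairs and certifies improvement when the surrogate gain exceeds penalties that grow with depth, horizon and advantage size. Theorem 3.1 uses the optimality conditions of the update to remove all three dependencies.

DIME (Celik et al., 2025) proves policy improvement and convergence for full-chain updates with a fixed noising process. Thilges et al. (2026) develop policy iteration for adjoint matching. DiPOD (Jiang et al., 2026) identifies instability caused by a drifting variational gap, and proves improvement for small gradient steps interleaved with self-distillation.

In sampling, Vargas et al. (2024) identify alternating exact minimization over forward and reverse processes with iterative proportional fitting, and Koshizuka et al. (2026) develop a trust-region method in that setting. Gritsaev et al. (2025) report that joint training of the two processes needs careful stabilization. Hu et al. (2026) bound the effect of backward-policy drift on stochastic gradient training of GFlowNets. To our knowledge, none of these works treats joint local minimization against a frozen critic or identifies a threshold.

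Several of our tools are classical. We use the performance-difference argument of Kakade and Langford (2002), and the formula $I-M^{-1}H$ parallels the EM rate formula (Dempster et al., 1977). The unstable direction is modeled on the forward–backward martingale decomposition of Lyons and Zheng (1988). Tracking $\mathrm{KL}(\rho_k'\|\rho_k)$ is a discrete counterpart of entropy estimates for Fokker–Planck equations (Bogachev et al., 2016). Lemma A.3 uses the scaling iteration of unbalanced transport (Chizat et al., 2018). The final contraction step in App. A.3 follows Liu et al. (2024, Theorem 2.12).

## 5 Exactly Solvable Examples

This section proves Theorem 3.3. Both examples have one state, $\gamma=0$, and a correlation parameter $c\in(0,1)$.

**A common calculation.** Suppose the optimal chain is centered with $\mathbb E[x^ix^j]=c^{|i-j|}$, and consider the directions
$$u_k=\alpha(x^{k-1}-cx^k),\qquad w_k=-\beta(x^k-cx^{k-1}).\tag{6}$$
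The $u_k$ are orthogonal with squared norm $\alpha^2(1-c^2)$. The $w_k$ are orthogonal with squared norm $\beta^2(1-c^2)$. The cross terms are
$$\langle u_j,w_k\rangle=\alpha\beta(1-c^2)\times\begin{cases}0,&j<k,\\c,&j=k,\\-(1-c^2)c^{j-k-1},&j>k.\end{cases}$$
Summing, and dividing both forms by $K(1-c^2)$, gives
$$H=\alpha^2+\beta^2+2\sigma\alpha\beta,\qquad M=(1+a)\alpha^2+(1+b)\beta^2-2c\alpha\beta,$$
where $\sigma=1-\frac{(1+c)(1-c^K)}{K(1-c)}$. Thus $H>2M$ for some $(\alpha,\beta)$ exactly when
$$(1+2a)(1+2b)<(2c+\sigma)^2.\tag{7}$$
Taking $c=1-K^{-1/2}$ gives $2c+\sigma\ge3-4/\sqrt K$. Under the hypothesis of Theorem 3.3, $M^{-1}H$ therefore has an eigenvalue $\lambda>2$.

**Binary latents.** Let $\mathcal X=\{-1,1\}$, $R=0$, and $\mu$ be uniform. The transition probabilities $q_k(x\mid y)=\pi_k(y\mid x)=(1+cxy)/2$ form an optimal pair with the required covariance, and (6) are tabular directions. Let $\zeta$ be an eigenvector for $\lambda$ and put $\theta_t=\theta^*+t\zeta$. Since $H=-\nabla^2J(\theta^*)$ by App. A.2,
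$$\lim_{t\to0}\frac{J(\theta^*)-J(\Phi(\theta_t))}{J(\theta^*)-J(\theta_t)}=(\lambda-1)^2>1.$$
Together with Theorem 3.2(2), this proves part 1.

**Gaussian latents.** Use Lebesgue densities on $\mathbb R$, with $R(x)=-x^2/2$, $\mu=\mathcal N(0,1)$, and
$$q_k(\cdot\mid y)=\mathcal N\big(cy+(1-c^2)\alpha,\,1-c^2\big),\qquad\pi_k(\cdot\mid x)=\mathcal N\big(cx-(1-c^2)\beta,\,1-c^2\big).$$
The parameter $\theta=(\alpha,\beta)=0$ is optimal, with scores (6). The two path laws in (1) are Gaussians with the same fixed covariance and with means linear in $\theta$. Hence $J(\theta)=J(0)-H(\theta)/2$ exactly.

By induction, $V_k(y)+y^2/2$ is affine in $y$. So $\mathcal L(\cdot\,;\theta)$ is quadratic, with the same positive definite Hessian $M$ for every $\theta$. Its gradient at $\theta$ is $-\nabla J(\theta)$ by (14), whose derivation here involves only Gaussian moments. The update is therefore exactly
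$$\theta'=(I-M^{-1}H)\theta.$$
Unless $\theta_0$ lies on the other eigenline, $J(0)-J(\theta_n)$ is at least a positive multiple of $(\lambda-1)^{2n}$. This proves part 2. ∎

**Moderate depth.** At $K=8$, the default depth of Sanokowski et al., the choice $c=0.7$ gives $2c+\sigma>1.7325>\sqrt3$. By (7), the Gaussian example then diverges for $b=0$ and every $a\le1$.

## 6 Conclusion, Limitations and Future Work

With learned forward kernels, local policy iteration needs a trust region even when its critics are exact. The required penalty is set by the temperature alone. A constraint of fixed radius cannot supply it, because such a constraint is inactive near an optimum. This suggests keeping adaptive KL multipliers above a fixed multiple of the temperature.

Theorems 3.1 and 3.5 assume exact critics and nonparametric kernels. For parameterized kernels, our positive result is the spectral bound at a realizable optimum. Sharpness is a worst-case statement, and a forward process that learns only its noise schedule may need a weaker penalty. We do not settle monotonicity on the critical curve itself, or global convergence for $b>0$.

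## A Derivations

### A.1 Monotone Improvement

**Proof roadmap.** Step 1 splits the gain into denoising steps. Steps 2 and 3 use the optimality of the reverse and forward kernels. Step 4 eliminates the unknown marginal ratios and sums the resulting bounds.

For $\alpha,\beta>0$, let $d(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$. Maximizing over $z>0$ shows that
$$\alpha\log z-\beta(z-1)\le d(\alpha,\beta).\tag{8}$$

**Lemma A.1.** *Let $j(r)=(r-1)\log r$ and $|r-1|\le\epsilon\le1/5$. Then*
$$d(3r-1,3-r)\le(4+2\epsilon)j(r),\qquad d(r,2-r)\le3j(r),\qquad r-1-\log r\ge\tfrac{1-\epsilon}2j(r).$$

*Proof.* Put $t=r-1\ne0$. The logarithmic mean is at most the arithmetic mean, so $j(r)\ge2t^2/(2+t)$. Taylor's formula and convexity of $1/x$ give
$$d(\alpha,\beta)=(\alpha-\beta)^2\int_0^1\frac{(1-\tau)\,d\tau}{(1-\tau)\beta+\tau\alpha}\le(\alpha-\beta)^2\Big(\frac1{3\beta}+\frac1{6\alpha}\Big).$$
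Consequently,
$$\frac{d(2+3t,2-t)}{j(r)}\le4+\frac{4t(4+14t)}{12+12t-9t^2}.$$
The last fraction is nonpositive on $[-1/5,0]$ and at most $2t$ on $[0,1/5]$. Similarly, $d(r,2-r)\le2.5t^2\le3j(r)$.

Finally, $(r-1-\log r)/j(r)$ is the mean of $\tau\in[0,1]$ under the weight $1/(1+\tau t)$. This mean is at least $1/2$ for $t<0$ and at least $1/(2+2t)$ for $t>0$. ∎

#### Step 1: Decompose the gain

Fix $s$, and write $v=v^\theta$ and $\Gamma=T_{\theta'}v-v$. Since $v=\mathbb E_\mu[V_K-\log\mu]$, telescoping gives
$$\Gamma=\sum_kG_k,\qquad G_k=\mathbb E_{\rho_k'q_k'}\Big[V_{k-1}(x)-\log\frac{q_k'}{\pi_k'}-V_k(y)\Big].\tag{9}$$
Also $v^{\theta'}-v=(I-\gamma P_{\theta'})^{-1}\Gamma$, where $P_{\theta'}$ is the induced state transition. If $\Gamma\ge0$ at all states, then $v^{\theta'}-v\ge\Gamma$.

Fix $k$. Let $\mathbb E_k$ denote expectation under $\rho_k'(y)q_k(x\mid y)$, which combines the new marginal with the old kernel. Define
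$$r=\frac{q_k'}{q_k},\quad\omega=\frac{\pi_k'}{\pi_k},\quad h_k=\frac{\rho_k'}{\rho_k},\quad z=\frac{h_{k-1}(x)}{h_k(y)},\quad D_k=\mathrm{KL}(\rho_k'\|\rho_k).$$
Direct integration gives
$$\mathbb E_kr=\mathbb E_kz=1,\qquad\mathbb E_k[r\log z]=D_{k-1}-D_k.\tag{10}$$

#### Step 2: Use optimality of the reverse kernel

Let $F=V_{k-1}-\log q_k'+\log\pi_k'$. The perturbation $q_k'+t\,h_k(y)(q_k-q_k')$ is feasible for small $t\ge0$. Differentiating (3) along it gives
$$\mathbb E_k[(r-1)F]\ge a_k\,\mathbb E_kj(r)\ge a\,\mathbb E_kj(r).$$
The critic satisfies $V_k(y)=\mathbb E_{q_k(\cdot\mid y)}[F+\log r-\log\omega]$. Therefore
$$G_k\ge\mathbb E_k[a\,j(r)-\log r+\log\omega].\tag{11}$$

#### Step 3: Use optimality of the forward kernel

**Lemma A.2.** *For almost every $x$, $\int\rho_k(y)q_k'(x\mid y)\,(\omega^{-1/\kappa}-1)\,dy\le0$.*

*Proof.* Let $\nu(x)=\int\rho_kq_k'\,dy$, so that $\nu\le(1+\epsilon)\rho_{k-1}$. In this proof, expectations are over $y\sim\pi_k'(\cdot\mid x)$. Put
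$$\psi=\frac{\rho_kq_k'}{\nu\,\pi_k'},\qquad\xi=1-\frac1\omega.$$
Then $\mathbb E\psi=1$ and $\mathbb E\xi=0$. We must show that $\mathbb E[\psi(1-\xi)^{1/\kappa}]\le1$. If $b=0$ and $\pi'$ is unconstrained, the minimizer has $\psi=1$, and $\kappa=1$, so equality holds.

Otherwise (4) gives $\xi\le\epsilon$. Let $\chi$ be Lipschitz and nondecreasing on the range of $\xi$ allowed by (4). Consider the perturbation
$$\pi_k'\big[1-t\big(\chi(\xi)-\mathbb E\chi(\xi)\big)\big].$$
It is normalized. For small $t\ge0$, uniformly in $x$, it acts on $\omega\in[1-\epsilon,1+\epsilon]$ by an increasing map that moves neither endpoint outward, so it is feasible. We may apply it on any measurable set of $x$. Differentiating (3) therefore gives, for almost every $x$,
$$\operatorname{Cov}(\psi,\chi(\xi))\ge\frac{b\rho_{k-1}}{\nu}\operatorname{Cov}(\xi,\chi(\xi))\ge\frac b{1+\epsilon}\operatorname{Cov}(\xi,\chi(\xi))\ge0.$$

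Write $N=\mathbb E[\psi\xi]$ and $n=1+2b$. The choice $\chi(\xi)=\xi$ gives $0\le b\,\mathbb E\xi^2\le(1+\epsilon)N$. The choice $\chi(\xi)=2\epsilon\xi-\xi^2$ gives $\mathbb E[\psi\xi^2]\le\mathbb E\xi^2+2\epsilon N$. Together they yield
$$b\,\mathbb E[\psi\xi^2]\le(1+n\epsilon)N.$$
Let $\ell=1/\kappa=1+2b(1-\epsilon)^{2n}$. Since $|\ell-2|\le n$ and $1-\xi\in[1-\epsilon,(1-\epsilon)^{-1}]$, Taylor's theorem gives
$$(1-\xi)^\ell\le1-\ell\xi+\ell b(1-\epsilon)^n\xi^2.$$
Hence $\mathbb E[\psi(1-\xi)^\ell]\le1-\ell N\big[1-(1-\epsilon)^n(1+n\epsilon)\big]\le1$. ∎

Multiplying the lemma by $h_{k-1}(x)$ and integrating gives $\mathbb E_k[rz\,\omega^{-1/\kappa}]\le\mathbb E_k[rz]$. Now apply $\log t\le t-1$ with $t=rz\,\omega^{-1/\kappa}$ to obtain
$$\mathbb E_k\log\omega\ge\kappa\,\mathbb E_k[\log r+\log z+1-rz].\tag{12}$$

#### Step 4: Eliminate the marginal ratios

Combine (11) and (12), and use (10) to add multiples of $r-1$ and $z-1$:
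$$\begin{aligned}G_k-3\kappa(D_{k-1}-D_k)\ge{}&\mathbb E_k\big[a\,j(r)+(1-\kappa)(r-1-\log r)\big]\\&-\kappa\,\mathbb E_k\big[(3r-1)\log z-(3-r)(z-1)\big].\end{aligned}$$
By (8), the last bracket is at most $d(3r-1,3-r)$. By Lemma A.1, the right-hand side is then at least $m\,\mathbb E_kj(r)$. Summing over $k$ and using $D_K=0$ gives
$$\Gamma\ge m\mathcal E+3\kappa D_0,\qquad\mathcal E:=\sum_k\mathbb E_kj(r).\tag{13}$$
Finally, $\mathcal E\ge\sum_k\mathbb E_k[r\log r]=\mathrm{KL}(q'(x^{0:K})\|q(x^{0:K}))$. With Step 1, this proves Theorem 3.1. ∎

### A.2 The Linearized Update

**The two Hessians.** We have
$$J(\theta^*)-J(\theta)=\sum_sd_\theta(s)(T^*v^*-T_\theta v^*)(s).$$
By (1), each summand is a weighted KL divergence that vanishes at $\theta^*$. At a point where two densities agree, the second derivative of their KL divergence is the mean squared difference of their scores. Thus $-\nabla^2J(\theta^*)=H$.

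At $\theta^*$ the two path laws agree, so $\rho_kq_k=\rho_{k-1}\pi_k$. By induction, $V_k=\log\rho_k+v^*(s)$. The first line of (3) is then $\mathrm{KL}(\rho_kq_k'\|\rho_{k-1}\pi_k')$ plus a constant. Hence $\nabla_{11}\mathcal L(\theta^*;\theta^*)=M$.

**The Jacobian.** By (9), $J(\theta')-J(\theta)=\sum_sd_{\theta'}(s)\sum_kG_k$. The integrand of $G_k$ has conditional mean zero given $y$ when $\theta'=\theta$. Derivatives of $d_{\theta'}$ and $\rho_k'$ therefore contribute nothing there. The penalties also have zero gradient there, and we recover the gradient identity of Sanokowski et al.:
$$\nabla_1\mathcal L(\theta;\theta)=-\nabla J(\theta).\tag{14}$$
Differentiating at $\theta^*$ gives $M+\nabla_{12}\mathcal L=H$. The implicit function theorem yields $\Phi$, with $D\Phi(\theta^*)=I-M^{-1}H$.

**Part 1.** The $u_k$ are martingale differences along the reverse chain, and the $w_k$ are martingale differences along the forward chain. The two chains have the same law, so each family is orthogonal. Let $U^2=\sum_k\|u_k\|^2$ and $W^2=\sum_k\|w_k\|^2$. The triangle inequality and its reverse give
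$$H\le(U+W)^2,\qquad M\ge(U-W)^2+aU^2+bW^2.$$
The largest ratio of the two right-hand sides is
$$\begin{pmatrix}1&1\end{pmatrix}\begin{pmatrix}1+a&-1\\-1&1+b\end{pmatrix}^{-1}\begin{pmatrix}1\\1\end{pmatrix}=\Lambda.$$
Thus $0\le H\le\Lambda M$, which proves the spectral bound.

**Part 2.** If $a+b>0$, then $M(\zeta)=0$ forces all $u_k$ and $w_k$ to vanish, so $\zeta=0$ for tabular kernels. Likewise, the KL terms in $\mathcal L(\cdot\,;\theta^*)$ vanish together only at $\theta^*$.

For $\theta$ near $\theta^*$, the feasible set (4) contains $\theta$ and lies in a fixed compact set of positive kernels. By continuity, all clipped updates tend to $\theta^*$ as $\theta\to\theta^*$. The constraints are then inactive, so the update is the unique nearby critical point $\Phi(\theta)$.

**Part 3.** Work at the given state. A function of $(x^{j-1},x^j)$ orthogonal to all $u_j$ depends only on $x^j$. If it is orthogonal to all $w_j$, it depends only on $x^{j-1}$. By positivity, a function with both properties is constant. Hence $u_j-w_j$ can be any centered function of $(x^{j-1},x^j)$.

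Choose centered $f(x^k)$ and $g(x^{k+1})$ of norm one with $c=\langle f,g\rangle>0$. Take the residuals at steps $k,k+1,k+2$ to be $f,f+g,g$, and all others to be zero. Then $H=8+8c$, while $M\to4+2c$ as $a,b\to0$. Thus $H>2M$ for small weights. ∎

### A.3 Global Convergence

**Lemma A.3.** *For $b=0$ and reverse weight $\alpha>0$, the unconstrained minimizer of (3) is, up to null sets,*
$$q_k'=\frac{q_k\,e^{f(x)/\alpha}}{Z_f(y)},\qquad\pi_k'=\frac{\rho_kq_k'}{\nu},\qquad\nu=\int\rho_kq_k'\,dy,\qquad f=V_{k-1}-\log\nu,$$
*where $Z_f$ normalizes $q_k'$. Moreover, $\operatorname{osc}f\le\operatorname{osc}(V_{k-1}-\log\rho_{k-1})$.*

*Proof.* Put $\phi=V_{k-1}-\log\rho_{k-1}$. The equation for $f$ is equivalent to
$$f=\frac\alpha{1+\alpha}\Big(\phi-\log\mathbb E_{\rho_kq_k}\big[Z_f(y)^{-1}\mid x\big]\Big).$$
The right-hand side is a sup-norm contraction with factor $1/(1+\alpha)$, so a bounded, jointly measurable solution exists. Since $\operatorname{osc}\log Z_f\le\operatorname{osc}f/\alpha$, the equation also gives $\operatorname{osc}f\le\operatorname{osc}\phi$.

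For any competitor $(\tilde q,\tilde\pi)$, let $\tilde\nu=\int\rho_k\tilde q\,dy$. Substitution in (3) shows that its excess loss is
$$\mathrm{KL}(\rho_k\tilde q\,\|\,\tilde\nu\tilde\pi)+\mathrm{KL}(\tilde\nu\|\nu)+\alpha\,\mathbb E_{\rho_k}\mathrm{KL}(\tilde q\|q_k').$$
This vanishes only at $(q_k',\pi_k')$. ∎

With the weights (5), the lemma gives $|\log r|\le\operatorname{osc}f/a_k\le\log(1+\epsilon)$. So (13) applies with $\kappa=1$ and $m=a-4-2\epsilon>0$. In particular, $v_0\le v_n\le v_{n+1}\le v^*$, and $Q_n=Q_{v_n}$ has oscillation at most $\Omega$. Below, $C$ denotes constants depending only on $a,\epsilon,L_0,\Omega$.

#### Step 1: Bound the last reverse kernel

By Lemma A.3, $q_1^{(n)}(x\mid y)\propto q_1^{(0)}(x\mid y)e^{g_n(x)}$, where we normalize $\int e^{g_n}dx=1$ and have $g_0=0$. The normalizing factor lies in $[e^{-L_0},e^{L_0}]$, so $|\log q_1^{(n)}-g_n|\le2L_0$.

Let $\alpha_n$ and $\nu_n$ be the weight and the mixture at step $k=1$ of round $n$. Since $\nu_n$ is a mixture of the densities $q_1^{(n+1)}(\cdot\mid y)$, we also have $|\log\nu_n-g_{n+1}|\le2L_0$. The update can be written as
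$$(1+\alpha_n)g_{n+1}=\alpha_ng_n+(Q_n+g_{n+1}-\log\nu_n)+\text{const}.$$
By induction, $\operatorname{osc}g_n\le\Omega+4L_0$. It follows that $|\log q_1^{(n)}|$, $|\log\nu_n|$, $\alpha_n$ and $\operatorname{osc}(Q_n-\log\nu_n)$ are all at most $C$.

#### Step 2: Bound the new diffusion gap

Fix a round and a state, and use the notation of App. A.1. The $k$th term of $\Delta(\theta')$ is
$$\mathbb E_k\Big[r\log\frac{\nu}{\rho_{k-1}}-r\log z\Big]\le\mathbb E_k[rz-1-r\log z].$$
Here we used $\log t\le t-1$ and $\int\rho_{k-1}'\nu/\rho_{k-1}\,dx=\mathbb E_k[rz]$. Add $2(D_{k-1}-D_k)$ and sum over $k$. By (10), (8) and Lemma A.1,
$$\Delta(\theta')+2D_0\le\sum_k\mathbb E_k\big[r\log z-(2-r)(z-1)\big]\le3\mathcal E.$$

#### Step 3: Bound the executed-action error

Take $f$ and $\nu$ at $k=1$, so that $p:=p_{v_n}\propto\nu e^f$. Jensen's inequality gives
$$\mathbb E_{\rho_0'}\log(\nu/p)\le\mathrm{KL}(\rho_0'\|\nu)+\log\mathbb E_\nu[\nu/p].$$
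Hence
$$\mathrm{KL}(\rho_0'\|p)\le2\,\mathrm{KL}(\rho_0'\|\nu)+\log\iint\cosh\big(f(x)-f(\tilde x)\big)\nu(x)\nu(\tilde x)\,dx\,d\tilde x.$$
By data processing, $\mathrm{KL}(\rho_0'\|\nu)\le D_1\le\mathcal E$. By Step 1, the second term is at most $C\operatorname{Var}_{dx}(f)$.

For each $y$, $\log r$ equals $f/\alpha_n$ plus a constant. Since $j(r)\ge(1-\epsilon)\log^2r$ and $q_1^{(n)}$ is bounded below, $\operatorname{Var}_{dx}(f)\le C\,\mathbb E_1j(r)$. Thus $\mathrm{KL}(\rho_0'\|p)\le C\mathcal E$.

#### Step 4: Contract

By (1), Steps 2 and 3, and (13),
$$T^*v_n-v_n\le\Gamma+C\mathcal E\le(1+C/m)\Gamma.$$
Put $\eta=(1+C/m)^{-1}$. Since $v_{n+1}\ge v_n+\Gamma$,
$$0\le v^*-v_{n+1}\le(1-\eta)(v^*-v_n)+\eta(T^*v^*-T^*v_n).$$
The operator $T^*$ is a $\gamma$-contraction, which gives the rate. The remaining claim follows from (1) and $v^*-v_n\ge T^*v^*-T_{\theta_n}v^*$. ∎

### A.4 Failure Without Clipping

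Take one state, $\gamma=0$, $R=0$ and $\mathcal X=\{0,1\}$, and write kernels as probabilities. Let $\mu$, $q_1$ and all $\pi_k$ be uniform. For $i=0,\dots,K-2$, put $\lambda_i=1/(i+2)!$ and
$$q_{K-i}(1\mid1)=\frac1{2i+6},\qquad q_{K-i}(1\mid0)=\frac{\lambda_i}{1-\lambda_i}\cdot\frac1{2i+6}.$$
Then $\rho_{K-i}(1)=1/(i+2)!$ for $i\le K-1$. By (1), $v^\theta\ge-K\log2$. The displayed probabilities are at most $1/6$, so $\operatorname{osc}V_k\le\frac16\operatorname{osc}V_{k-1}+\log2$. Since $V_0=V_1=0$, all critics have oscillation at most $1$.

By Lemma A.3, the update multiplies the odds of $x=1$ at step $K-i$ by a factor $\tau_i$ satisfying
$$\tau_i^a\ge\frac{\nu(0)}{e\,\nu(1)},\qquad\nu(1)\le\frac{\max(\tau_i,1)}{(i+3)!}.$$
If $\nu(1)\ge1/2$, then $\tau_i\ge(i+3)!/2$. Otherwise $\tau_i^a\max(\tau_i,1)\ge(i+3)!/(2e)>1$. In both cases, $\tau_i^{a+1}\ge(i+3)!/6$.

Now $q_{K-i}'(1\mid1)=\tau_i/(\tau_i+2i+5)\ge e^{-(2i+5)/\tau_i}$. Considering the path that stays at $1$ gives
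$$\rho_1'(1)\ge c_a:=\frac12\exp\Big(-\sum_{i\ge0}(2i+5)\big(6/(i+3)!\big)^{1/(a+1)}\Big)>0,$$
and $c_a$ does not depend on $K$.

At the last step, $q_1'$ remains uniform and $\pi_1'(y\mid x)=\rho_1(y)$. The $k=1$ term of (2) for $\theta'$ is therefore $\mathrm{KL}(\rho_1'\|\rho_1)$, which is at least $c_a\log\big((K+1)!\big)-\log2$. Hence
$$v^{\theta'}-v^\theta\le(K+1)\log2-c_a\log\big((K+1)!\big),$$
which tends to $-\infty$ as $K\to\infty$. This proves Proposition 3.4. ∎
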